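# The Price of a Fixed Scenario Tree in Multistage Stochastic Programming under Endogenous and Exogenous Uncertainties

Claude

*Autonomous unpublished manuscript*

## Abstract

Multistage stochastic programs with endogenous and exogenous uncertainties are usually written with conditional non-anticipativity constraints. These constraints disappear if all observations are generated from one scenario tree whose shape and probabilities do not depend on the decisions. We bound the number of scenarios that such a tree needs. We consider $I$ endogenous sources and $T$ periods with one exogenous parameter each. All parameters are independent and two-valued, so the composite model of Apap and Grossmann has $S=2^{I+T}$ scenarios.

A fixed tree with one stage per period needs exactly $2^{(I+1)T}$ scenarios. By letting different investment plans move through the tree at different speeds, we reduce this to $S^{2+o(1)}$ whenever $I\log I=o(T)$. For almost all choices of the probabilities, we prove that the exponent 2 is optimal as $I\to\infty$, and that no polynomial in $S$ suffices when $I=T$. For a single source and almost all probabilities, the optimal exponent is exactly $2\log_2\varphi\approx1.388$, where $\varphi$ is the golden ratio.

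**Keywords:** Multistage stochastic programming; endogenous uncertainty; exogenous uncertainty; scenario tree; non-anticipativity constraints; lower bounds.

## 1 Introduction

A long-term planning problem often contains two kinds of uncertain data. Exogenous parameters, such as prices, become known as time passes. Endogenous parameters, such as the size of an oilfield, become known only after an investment. With the second kind, the scenario tree depends on the decisions, and the non-anticipativity constraints (NACs) must be switched on and off by binary variables (Goel and Grossmann, 2006).

Much work has gone into removing these conditional NACs. Gupta and Grossmann (2011) reduced their number for Cartesian scenario sets, and Boland et al. (2016) characterized minimum sets for general scenario sets. Apap and Grossmann (2017) combined both types of uncertainty in a composite tree and found the minimum number of scenario pairs for it. They noted that fixing the investments leaves an ordinary tree, to which methods for purely exogenous problems apply. They considered it impractical to cover all investment plans with standard trees.

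The furthest this line of reduction could go is a model with no conditional NACs, posed on one ordinary tree chosen before any decision is made. Two recent approaches point in this direction. Pantuso (2021) avoids NACs for decision-dependent distributions, but his tree branches on decisions, and binary variables select the probabilities. Bazotte et al. (2025) write endogenous random variables as decision-dependent functions of exogenous ones, for two-stage problems. We study the multistage version of the latter transformation and ask how many scenarios it requires. We know of no earlier nontrivial bound on this number.

For a single period, the question is how small a random variable can generate each of several given distributions. Kocaoglu et al. (2017) studied the required number of values for generic distributions, and Li (2021) studied the required entropy. Several periods add a difficulty: the decision-maker sees the current node of the tree, so that node must reveal nothing about later observations.

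Our proofs borrow two further ideas. The exponential weights in section 4 come from search with errors (Rivest et al., 1980) and the weighted majority algorithm (Littlestone and Warmuth, 1994). The benchmark of two fair tosses per biased bit in section 5 is due to Knuth and Yao (1976).

Our aims are (1) to construct small fixed trees and (2) to prove that they cannot be made much smaller. Section 2 recalls the composite model, and section 3 defines fixed-tree representations. Section 4 gives the constructions and section 5 the lower bounds. All proofs are in the Appendix.

## 2 Background

There are periods $1,\dots,T$ and sources $1,\dots,I$. Source $i$ has an endogenous parameter $\theta_i\in\{0,1\}$, and period $t$ has an exogenous parameter $\xi_t\in\{0,1\}$. All parameters are independent, with

$$\Pr(\theta_i=1)=p_i\in(0,1),\qquad \Pr(\xi_t=1)=q_t\in(0,1).$$

The composite tree has $S=S_NS_X$ scenarios, where $S_N=2^I$ and $S_X=2^T$.

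We use model (MSSP) of Apap and Grossmann (2017), with immediate resolution and no initial "equality" periods. The here-and-now decisions of period $t$ determine the set $B_t$ of sources that receive their first investment. The decision-maker then observes $(\theta_{B_t},\xi_t)$ and takes recourse action. The objective is expected cost.

A **schedule** is a sequence $\sigma=(B_1,\dots,B_T)$ of disjoint, possibly empty, sets of sources. There are $(T+1)^I$ schedules. An adaptive policy follows one of them in each scenario.

## 3 Definitions and Notation

### 3.1 Fixed-tree Representations

Consider a finite rooted tree with positive transition probabilities. Its leaves are its scenarios. A **cut** is a set of nodes that meets every path from the root to a leaf exactly once.

A **representation** consists of such a tree and, for each schedule, cuts $C_0=\{\text{root}\},C_1,\dots,C_T$, each below the preceding one. Every node of $C_t$ is labeled with a value of $(\theta_{B_t},\xi_t)$. We require:

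- **(R1)** The cut $C_t$ and its labels depend only on $B_1,\dots,B_t$.
- **(R2)** Conditional on any node of $C_{t-1}$, the label reached on $C_t$ has the distribution of $(\theta_{B_t},\xi_t)$.

A schedule *starts* period $t$ on $C_{t-1}$ and *completes* it on $C_t$. In the fixed-tree version of (MSSP), the here-and-now and recourse decisions are taken at these nodes, and the labels serve as observations. Decisions may depend on the entire node. Non-anticipativity therefore has its ordinary, unconditional meaning. Parameters that remain unresolved are averaged out of the cost, and the constraints must hold for all their values.

Condition (R2) is exactly what an exact reformulation of this kind needs.

**Property 1.** *Assume (R1). Every instance of (MSSP) with the given random parameters has the same optimal value as its fixed-tree version if and only if (R2) holds.*

*Proof.* See Appendix section A.1.

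Let $L$ be the minimum number of scenarios in a representation. Clearly $L\ge S$.

We call the probabilities **generic** if $p_1,\dots,p_I,q_1,\dots,q_T$ are algebraically independent over $\mathbb Q$. This excludes only a set of measure zero. We write $\varphi=(1+\sqrt5)/2$.

### 3.2 One Stage per Period

A representation is **synchronous** if $C_t$ is always the set of nodes at depth $t$. Applying a one-period transformation in every period gives a representation of this type.

**Proposition 1.** *The smallest synchronous representation has exactly $S_XS_N^{\,T}=2^{(I+1)T}$ scenarios.*

*Proof.* See Appendix section A.2.

**Example.** For $I=1$ and $T=2$, Proposition 1 gives 16 scenarios. Consider instead the tree with 8 scenarios that branches with probabilities $q_1$, $p_1$ and $q_2$, in this order. A schedule that invests in period 1 completes that period at depth 2. The other schedules complete it at depth 1. All complete period 2 at depth 3. This is a representation, and it is smaller because the schedules move at different speeds.

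## 4 Constructions

A **draw** is a two-valued observation that a schedule is waiting for. At each node, a draw in progress has a conditional probability of yielding 1. When we create two children, we may give the draw any conditional probabilities there that have the correct average. It is completed when its conditional probability reaches 0 or 1.

One branching can serve many draws at once.

**Property 2.** *Suppose that $n$ draws are in progress at a node.*

*(a) For any chosen draw, there is a binary branching that completes this draw at both children and all other draws at one common child.*

*(b) For any positive weights on the draws with sum 1, there is a binary branching such that the total weights $W_1,W_2$ completed at the two children satisfy*

$$W_1\ge\tfrac12,\qquad W_2\ge\tfrac12,\qquad W_1+W_2\ge1+\tfrac1{2n}.$$

*Proof.* See Appendix section A.3.

We apply part (b) repeatedly, giving the most weight to the schedules that are furthest behind.

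**Proposition 2.** *For all probabilities and every $\beta>1$,*

$$\log_2L\le\frac{I\ln(T+1)+(I+T)\ln\beta}{\ln\bigl(2\beta/(1+\beta)\bigr)}.\tag{1}$$

*Proof.* See Appendix section A.4.

As $\beta\to1$, the coefficient of $I+T$ tends to 2. For long horizons, the exponent $I+1$ of Proposition 1 is thus replaced by 2.

For fixed $I$ we can do better. We generate $I+1$ copies of the exogenous sequence, each running slightly behind the preceding one. A schedule moves to the next copy whenever it invests.

**Proposition 3.** *For fixed $I\ge1$ and all probabilities:*

*(a) $\log_2L\le\bigl(2-\frac1{2I+2}\bigr)T+O(T^{2/3})$;*

*(b) if $I=1$, then $\log_2L\le 2T\log_2\varphi+O(\sqrt T)$;*

*(c) if all $q_t$ are equal, then $\log_2L\le T+O(\sqrt T)$.*

*Proof.* See Appendix section A.5.

Part (c) shows that, for fixed $I$, an exponent above 1 requires probabilities that vary over time.

## 5 Lower Bounds

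### 5.1 Many Sources

Walk down a binary tree by tossing a fair coin. An observation then takes about two steps on average, unless the nearby branchings have been fitted to its probability. A few branchings can be fitted to only a few probabilities. The tree could still be small if many schedules needed the same observation at the same node. The endogenous sources prevent this: whenever two schedules fall into step, one of them can invest.

**Proposition 4.** *For generic probabilities and all $I,T$,*

$$\log_2L\ge\frac{2(I+1)}{I+1+\log_2(I+2)}\,T-1.\tag{2}$$

*Suppose instead only that the numbers $0,1,p_1,\dots,p_I,q_1,\dots,q_T$ are pairwise more than $2\delta$ apart, where $\delta\ge0$. Then (2) holds with $5\sqrt{I+1}$ in place of $\log_2(I+2)$, even if (R2) is required only up to total variation distance $\delta$.*

*Proof.* See Appendix section A.6.

The second statement covers explicit instances, such as equally spaced probabilities in $[1/4,3/4]$. For these it tolerates errors of order $1/(I+T)$ in every period.

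### 5.2 One Source

The oilfield example of Apap and Grossmann has one two-valued source and two price outcomes per period. For this structure with generic probabilities, Proposition 3(b) has the best possible exponent.

**Proposition 5.** *For generic probabilities, $I\ge1$ and all $T$, we have $L\ge\varphi^{2T}$.*

*Proof.* See Appendix section A.7.

A single endogenous bit thus raises the growth factor per period from 2 to $\varphi^2\approx2.618$. With $I=1$ and $T=20$, the composite model has about $2.1\times10^6$ scenarios, while every fixed tree has more than $2.2\times10^8$.

### 5.3 As Many Sources as Periods

The freedom to choose the order of the investments has a separate cost.

**Proposition 6.** *For generic probabilities and $T\ge I$, we have $L\ge(I+1)!$.*

*Proof.* See Appendix section A.8.

### 5.4 Summary of the Bounds

**Corollary 1.** *For generic probabilities, the following hold as $T\to\infty$.*

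| Number of sources | Minimum number of scenarios |
|---|---|
| $I=1$ | $L=S^{2\log_2\varphi+o(1)}$ |
| $I$ fixed | $S^{2-2\log_2(I+2)/(I+1)-o(1)}\le L\le S^{2-1/(2I+2)+o(1)}$ |
| $I\to\infty$ and $I\log I=o(T)$ | $L=S^{2+o(1)}$ |
| $I\le T$ and $T=o(I\log I)$ | $L=I^{(1+o(1))I}$, which is superpolynomial in $S$ |

*The upper bounds hold for all probabilities.*

*Proof.* See Appendix section A.9.

## 6 Conclusions

The conditional NACs of the composite model can be eliminated entirely by passing to a fixed tree. For independent two-valued parameters and $I\log I=o(T)$, this costs essentially at most a squaring of the number of scenarios. For generic probabilities, the squaring is unavoidable as the number of sources grows, and even one source forces the exponent $2\log_2\varphi$.

These results count scenarios and do not bound solution times. They do not cover reformulations that reweight scenarios by decision-dependent factors, or that store a copy of the decisions for every endogenous realization at each node. The exact exponent for a fixed $I\ge2$ remains open. Corollary 1 determines its distance from 2 up to a factor $O(\log I)$.

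## A Appendix

### A.1 Proof of Property 1

Assume (R2). Any original policy can be applied to the labels, with the same expected cost. Conversely, fix a policy on the tree. The node at which it starts period $t$ determines all earlier labels and all decisions taken so far. By (R2), the next observation has the correct distribution given these. The decisions and observations therefore have the same joint distribution as under a randomized non-anticipative policy of the original model. Randomization cannot lower the optimal expected cost.

Now suppose that (R2) fails. For every period $t$, set $B$ and outcome $o$, introduce a here-and-now variable $y_{t,B,o}\in[-1,1]$ that must be zero unless $B_t=B$. Give it the cost coefficient

$$\mathbf 1[(\theta_B,\xi_t)=o]-\Pr[(\theta_B,\xi_t)=o],$$

and let there be no other costs. Every original policy has expected cost zero. On the tree, follow a schedule that violates (R2) and use one such variable, with the appropriate sign, only at the offending node. The expected cost is negative. ∎

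### A.2 Proof of Proposition 1

Consider the schedule that invests in all sources in period $t$. Its observation in that period has $2^{I+1}$ values. By (R2), every node at depth $t-1$ has at least $2^{I+1}$ children. Sampling $\xi_t$ and a new independent copy of $\theta$ in every period attains the bound. ∎

### A.3 Proof of Property 2

Let $x_1\le\dots\le x_n\le1/2$ be the conditional probabilities of the less likely, or *minor*, outcomes of the draws. Choose an index $o$. Create a small child of probability $x_o$ and a large child of probability $1-x_o$. Draw $o$ takes its minor outcome at the small child and its major outcome at the large child.

Any other draw $j$ can take its major outcome at the small child. Its minor outcome then has probability $x_j/(1-x_o)\le1$ at the large child. This proves (a). If $j<o$, draw $j$ can instead take its major outcome at the large child, leaving probability $x_j/x_o\le1$ at the small child.

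For (b), let $w_j$ be the weights and let $s$ be the largest index with $w_s+\dots+w_n\ge1/2$. Then $w_1+\dots+w_s>1/2$. Choose $o\ge s$ of maximum weight, so that $w_o\ge w_s$ and $w_o\ge1/(2n)$. Complete draws $s,\dots,n$ at the small child, and draws $1,\dots,s-1$ and $o$ at the large child. Both sets have weight at least $1/2$, and their weights sum to $1+w_o$. ∎

### A.4 Proof of Proposition 2

Generate the observation of period $t$ by $|B_t|+1$ consecutive draws, each starting where the preceding one is completed. Schedules that agree on $B_1,\dots,B_t$ share these draws. This ensures (R1) and (R2), provided that the construction terminates.

For an unfinished schedule $\sigma$, let $r_\sigma\ge1$ be $I+T$ minus its number of completed draws. Put $Z=\sum_\sigma\beta^{r_\sigma}$, summed over unfinished schedules. Give each draw in progress the sum of $\beta^{r_\sigma}/Z$ over the schedules that share it, and branch according to Property 2(b).

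At either child, $Z$ is multiplied by at most $\rho=(1+\beta)/(2\beta)<1$. At the root, $Z=(T+1)^I\beta^{I+T}$. At every internal node, $Z\ge\beta\ge1/\rho$. Hence every node depth $D$ satisfies

$$(T+1)^I\beta^{I+T}\rho^D\ge1.$$

The tree is binary, so (1) follows. ∎

### A.5 Proof of Proposition 3

A *stream* is a prescribed sequence of draws, each starting where the preceding one is completed. We first bound the number $F$ of leaves needed to carry $m=I+1$ streams of at most $\ell$ draws each. Shorter streams are padded to length $\ell$.

**General $m$.** Let $\ell\ge4$ and set

$$g=2-\tfrac1{2m},\qquad \eta=\ell^{-1/2},\qquad \beta=\tfrac1{1-\eta},\qquad k=\tfrac{g\ln2}{\eta}.$$

Let $r_j$ be the number of draws remaining in stream $j$, and let $Z=\sum_{r_j>0}\beta^{r_j}$. Apply Property 2(b) with weights $\beta^{r_j}/Z$. We show by induction that a node has at most $\max(1,Z)^k$ leaves below it.

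At child $c\in\{1,2\}$, the new value $Z_c$ satisfies $\max(1,Z_c)\le Z(1-\eta W_c)$. Put $u=2^{-1/(4m)}$. By convexity and the bounds on $W_1,W_2$,

$$\sum_c(1-\eta W_c)^k\le\sum_c2^{-gW_c}\le2^{-g/2}\bigl(1+2^{-g/(2m)}\bigr)\le\frac{1+u^3}{2u}\le1.$$

The last step holds because $1/\varphi\le u\le1$. This completes the induction. Since $\ln\beta\le\eta+\eta^2$, we obtain $\log_2F\le g\ell+O(\sqrt\ell)$.

**Two streams.** Apply Property 2(a), always choosing a stream with the most draws remaining. The two remaining counts never differ by more than one. When both are positive, their sum falls by two at one child and by at least one at the other. Thus $F\le f(2\ell)$, where $f(0)=1$, $f(1)=2$ and $f(s)=f(s-1)+f(s-2)$. Hence $F\le\varphi^{2\ell+1}$.

**Equal probabilities.** All streams can share their draws, so $F\le2^\ell$.

**Assembly.** Divide the periods into $n=\lceil T/\ell\rceil$ consecutive blocks of length at most $\ell$. The tree consists of $n+I$ rounds, each attached to every leaf of the preceding round. Round $h$ first samples a new copy of $\theta$, using $2^I$ branches. It then carries streams $0,\dots,I$. Stream $j$ draws the exogenous parameters of block $h-j$, if that block exists.

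Suppose that period $t$ lies in block $b$ and that $j$ of the sets $B_1,\dots,B_t$ are nonempty. Let $C_t$ be the cut on which stream $j$ completes $\xi_t$ in round $b+j$. Read $\theta_{B_t}$ from the sample at the start of that round. This satisfies (R1).

If $B_t=\emptyset$ and $t-1$ lies in the same block, the draw of $\xi_t$ starts on $C_{t-1}$. Otherwise, all of round $b+j$ lies below $C_{t-1}$, and the draw of $\xi_t$ starts after the sample of $\theta$. In both cases (R2) holds. Therefore

$$\log_2L\le(n+I)(I+\log_2F).$$

Take $\ell=\lceil T^{2/3}\rceil$ for (a), and $\ell=\lceil\sqrt T\rceil$ for (b) and (c). ∎

### A.6 Proof of Proposition 4

Contract nodes with one child, and insert intermediate nodes below nodes with more than two. This makes the tree binary without changing its leaves or the distributions on the cuts. Each $C_t$ lies strictly below $C_{t-1}$, because $\xi_t$ takes both values. This is also true in the approximate case.

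Walk from the root by choosing each child with probability $1/2$, regardless of the transition probabilities. If $D$ is the depth of the leaf reached, the number of leaves is $\mathbb E\,2^D\ge2^{\mathbb ED}$. It suffices to bound $\mathbb ED$.

**Step 1: Following $m=I+1$ partial schedules.** At each node we maintain entries $j=0,\dots,I$. Entry $j$ is either finished or is a sequence $(B_1,\dots,B_t)$ that has started but not completed period $t$. It uses only sources in $\{1,\dots,j\}$. At the root, entry 0 is $(\emptyset)$ and entry $j\ge1$ is $(\{j\})$.

On moving to a child, entries that complete period $T$ become finished. Group the other entries that complete a period by the number $t$ of that period. In each group, let $j_0$ be the smallest index and $P$ its sequence. Replace entry $j_0$ by $(P,\emptyset)$, and every other entry $j$ of the group by $(P,\{j\})$. This is allowed because $P$ uses no source above $j_0$.

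Mark a new entry with $q_{t+1}$ if its last set is empty, and with $p_j$ if its last set is $\{j\}$. Mark the entries at the root in the same way, with $t=0$. The entries created at any one node have different marks. Each mark is the probability of an event in that entry's next observation.

**Step 2: Few new entries are fast.** For an unfinished entry, let $e$ be the expected number of steps until its current period is completed, and let $r=\min(2,e)$. The *gain* of a new entry is $2-r$. Its *height* $d$ is the largest number of steps that its period can take. A longest path alone contributes $2-2^{1-d}$ to $e$, so the gain is at most $2^{1-d}$.

Consider the entries created at a node $v$. In the generic case, a mark of height at most $d$ is an integer polynomial in the branching probabilities of the nodes at distance less than $d$ below $v$. There are at most $2^d-1$ such nodes. By algebraic independence, at most $2^d-1$ entries have height at most $d$. The total gain at $v$ is therefore at most

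$$\sum_{i=1}^m2^{-\lfloor\log_2i\rfloor}\le\log_2(m+1)=:G.$$

In the separated case, consider an entry with positive gain and height $d$. The nodes at which its period is in progress form a single path, since any further node would add at least $2^{1-d}$ to $e$. There are at most $2^{d-1}$ such paths, and each has $d+1$ cut nodes attached. Together they realize at most $4^d$ event probabilities.

Different marks require different realized probabilities. Hence fewer than $\frac43 4^d$ entries with positive gain have height at most $d$. The total gain is at most

$$\sum_{i=1}^m\frac4{\sqrt{3i}}\le5\sqrt m=:G.$$

**Step 3: A potential.** Give an entry in period $t$ the value $2(T-t)+r$, and a finished entry the value 0. Let $\Phi$ be the sum of the values.

For an unfinished entry, let $r_1,r_2$ be the values of $r$ for the same period at the two children, taken as 0 where the period is completed. Then

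$$r\le1+\tfrac12(r_1+r_2).$$

This is immediate if some $r_c=2$, and otherwise it follows from the recursion for $e$.

Replacing a completed entry by a new one lowers its value from $2(T-t)$ by exactly the gain. Thus $\Phi$ falls by at most $m+G$ per step in expectation. At the root $\Phi\ge2mT-G$, and at every leaf $\Phi=0$. Consequently,

$$\mathbb ED\ge\frac{2mT-G}{m+G}\ge\frac{2m}{m+G}T-1.\qquad∎$$

### A.7 Proof of Proposition 5

We may assume $I=1$ and write $p=p_1$. Make the tree binary as in section A.6. Also move each cut $C_t$ up to the first nodes below $C_{t-1}$ at which its label is determined. This preserves (R1). It preserves (R2), because the distribution at a new starting node is an average of the distributions at old ones. Now every draw in progress has conditional probability strictly between 0 and 1.

Let $A$ be the schedule that never invests, and $E_t$ the schedule that invests in period $t$. Let $r_\sigma(v)$ be the number of periods that $\sigma$ has not completed at $v$. We use two terms:

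- $\sigma$ is **fresh** at $v$ if $v$ is the root or $\sigma$ completes a period at $v$.
- $\sigma$ **closes** $v$ if it completes a period at both children of $v$.

By (R1), $A$ and $E_t$ start period $t$ at the same nodes.

Let $N(v)$ be the number of leaves below $v$, and put

$$\nu_\sigma(v)=N(v)\,\varphi^{-r_A(v)-r_\sigma(v)}.$$

If $r_A+r_\sigma$ falls by $d_1\le d_2$ at the children $c_1,c_2$, we say that $v$ has **type** $(d_1,d_2)$ for $\sigma$. Then $d_1,d_2\in\{0,1,2\}$ and

$$\nu_\sigma(v)=\varphi^{-d_1}\nu_\sigma(c_1)+\varphi^{-d_2}\nu_\sigma(c_2).\tag{3}$$

Set $\kappa=2\varphi^{-2}\approx0.764$ and $\kappa'=\varphi^{-2}+\kappa/\varphi\approx0.854$. Since $\varphi^4=3\varphi+2$, we have $\kappa+\kappa'=\varphi$.

We prove three statements by induction from the leaves, for all $\sigma$ simultaneously, including $\sigma=A$.

- **(i)** $\nu_\sigma(v)\ge\kappa$. Moreover, $\nu_\sigma(v)\ge\kappa'$ unless $v$ has type $(2,2)$.
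- **(ii)** If $\nu_\sigma(v)<1$, then $v$ has type $(2,2)$, or type $(1,1)$ with both children of type $(2,2)$, or type $(1,2)$ with $\nu_\sigma(c_1)<1$.
- **(iii)** If $A$ and $\sigma$ are both fresh at $v$, then $\nu_\sigma(v)\ge1$.

Statement (iii) at the root is the proposition. At a leaf, $\nu_\sigma=1$.

**Proof of (i) and (ii).** A child with $d_c=2$ has $\nu_\sigma\ge1$ by (iii). Equation (3) gives the following.

- Type $(0,d)$: $\nu_\sigma(v)\ge\kappa(1+\varphi^{-2})>1$.
- Type $(1,1)$: $\nu_\sigma(v)\ge2\kappa/\varphi>\kappa'$. Unless both children have type $(2,2)$, we get $\nu_\sigma(v)\ge(\kappa+\kappa')/\varphi=1$.
- Type $(1,2)$: $\nu_\sigma(v)\ge\nu_\sigma(c_1)/\varphi+\varphi^{-2}$. This is at least $\kappa'$, and it is at least 1 if $\nu_\sigma(c_1)\ge1$.
- Type $(2,2)$: $\nu_\sigma(v)\ge\kappa$.

**Proof of (iii).** Suppose that both schedules are fresh at $v$ and $\nu_\sigma(v)<1$. By (ii), there is a path $v=v_0,\dots,v_k=z$ along which $\nu_\sigma<1$, with the following structure. For $i<k$, one schedule closes $v_i$, and the other completes a period only at the child off the path. The node $z$ has type $(2,2)$, or type $(1,1)$ with both children of type $(2,2)$. In particular, both schedules are unfinished all along the path.

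*Case 1: $r_\sigma(v)\le r_A(v)$.* Let $A$ start period $t$ at $v$. Since $\nu_{E_t}(v)\le\nu_\sigma(v)<1$, we may assume $\sigma=E_t$ and use its path. The observation that $\sigma$ starts at $v$ has four outcomes. None of their probabilities lies in the field $\mathbb F=\mathbb Q(q_1,\dots,q_T)$.

Let $w$ be the first node on the path that $\sigma$ closes, or $z$ if there is none. At each earlier node, $A$ is fresh and closes the node, so the branching probabilities lie in $\mathbb F$. If one of the four outcomes were impossible at $w$, its probability would be a sum of probabilities of children off the path. It would then lie in $\mathbb F$. Hence all four outcomes are possible at $w$.

This forces $w=z$ to have type $(1,1)$, with $\sigma$ completing its period only at the four grandchildren. But then $A$ is fresh at $z$ and at both children, and it closes all three nodes. All four outcome probabilities lie in $\mathbb F$, a contradiction.

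*Case 2: $r_\sigma(v)>r_A(v)$.* Let $\sigma$ start period $b$ at $v$. Since $A$ is in a later period, (R1) shows that $\sigma$ invested before period $b$. From $v$ onward, both schedules therefore observe only exogenous parameters. Put

$$\mathbb K=\mathbb Q(p,q_{b+1},\dots,q_T),$$

so that $q_b\notin\mathbb K$.

Call the conditional probability that a schedule's current draw yields 1 its *value*. Every draw of $A$ or $\sigma$ that starts at or below $v$ has initial value in $\mathbb K$, except the draw of $\sigma$ at $v$. In particular:

(∗) At each $v_i$, one of the two schedules is fresh and has its value in $\mathbb K$.

Let $\alpha$ be a branching probability at a node. A schedule's value there is $x=\alpha\lambda_1+(1-\alpha)\lambda_2$, where $\lambda_1,\lambda_2$ refer to the same draw at the children. Hence:

(∗∗) If $\lambda_1,\lambda_2$ are distinct elements of $\mathbb K$, then $x\in\mathbb K$ if and only if $\alpha\in\mathbb K$.

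This applies when the schedule closes the node. It also applies when the schedule completes its draw at exactly one child and has its value in $\mathbb K$ at the other.

We claim that both values at $z$ lie in $\mathbb K$. Given the claim, (∗) and (∗∗) show successively that both values lie in $\mathbb K$ at $v_{k-1},\dots,v_0$. This gives $q_b\in\mathbb K$, the desired contradiction.

If $z$ has type $(2,2)$, the claim follows from (∗) and (∗∗). Suppose that $z$ has type $(1,1)$. At each child, one schedule is fresh and both close the child. Both values at each child therefore lie in $\mathbb K$. If (∗∗) applies to both schedules at $z$, the claim again follows from (∗).

In the remaining situation, one schedule closes $z$, while the other *waits*: it has the same value at $z$ and at both children. Both schedules close the children, so this value is $q_a$ or $1-q_a$, where $a$ is the next period of the closing schedule. It lies in $\mathbb K$.

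Suppose that the value $y$ of the closing schedule at $z$ is not in $\mathbb K$. By (∗), the waiting schedule is fresh at $z$. By genericity, it is starting period $a$, one period ahead of the closing schedule. There are two possibilities.

- **$\sigma$ waits.** Then $r_\sigma(z)=r_A(z)-1$. By (i), $\nu_\sigma(z)=\varphi\,\nu_A(z)\ge\varphi\kappa>1$, a contradiction.

- **$A$ waits.** Then $E_a$ starts its four-outcome observation at $z$. The four grandchildren have conditional probabilities $yq_a$, $y(1-q_a)$, $(1-y)q_a$ and $(1-y)(1-q_a)$. If $E_a$ had completed period $a$ at all four, comparing the largest probabilities would give $y\in\{p,1-p\}\subset\mathbb K$. So it is still in period $a$ at some grandchild $g$. There $r_{E_a}(g)=r_\sigma(g)+1$, and (i) gives $\nu_\sigma(g)=\varphi\,\nu_{E_a}(g)\ge\varphi\kappa$. At the other three grandchildren, $\nu_\sigma\ge1$ by (iii). Therefore

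$$\nu_\sigma(z)\ge\varphi^{-3}(3+\varphi\kappa)=\varphi^{-4}(3\varphi+2)=1,$$

which is again a contradiction.

This proves the claim and completes the induction. ∎

### A.8 Proof of Proposition 6

Suppose that a partial schedule has just completed $t$ periods at $v$ and has $a\le T-t$ unresolved sources. We show by induction on $a$ that $v$ has at least $(a+1)!$ leaves below it. The case $a=0$ is trivial.

For each unresolved source $i$, consider the cut below $v$ for the choice $B_{t+1}=\{i\}$. On every path from $v$ to a leaf, take the last node belonging to one of these $a$ cuts. These nodes form a cut $C$ of the subtree at $v$, lying at or below all $a$ cuts.

Each of the $a$ numbers $p_i$ is a sum of conditional probabilities of nodes of $C$. These probabilities sum to 1, so algebraic independence gives $|C|\ge a+1$. At every node of $C$, some partial schedule completes period $t+1$ with $a-1$ unresolved sources. By induction, each such node has at least $a!$ leaves below it. Taking $v$ to be the root proves the proposition. ∎

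### A.9 Proof of Corollary 1

Recall that $\log_2S=I+T$. The first row follows from Propositions 3(b) and 5. The second follows from Propositions 3(a) and 4.

If $I\log I=o(T)$, then $I=o(T)$ and $I\ln(T+1)=o(T)$. Letting $\beta\to1$ sufficiently slowly in (1) gives $\log_2L\le(2+o(1))T$. When $I\to\infty$, Proposition 4 gives the matching lower bound.

If $I\le T=o(I\log I)$, then $\ln(T+1)=(1+o(1))\ln I$ and $I+T=o(I\log I)$. Letting $\beta\to\infty$ sufficiently slowly in (1) gives $\log_2L\le(1+o(1))I\log_2I$. Proposition 6 gives the matching lower bound. ∎
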